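# What Does Momentum Cost in Reinforcement Learning with Verifiable Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) proved that long-memory momentum reliably improves sampled natural policy gradient in a bandit model of reinforcement learning with verifiable rewards (RLVR). Their problem is fixed while the sample budget grows. We determine the budget this benefit requires when correct responses can be rare. Suppose there are at most $n^\delta$ correct responses, where $0<\delta<1$, each of initial probability at least $1/n$. Without momentum, $\Theta(n/\log n)$ samples are necessary and sufficient for stable training. With the recommended bias-corrected exponential moving average (EMA), there is a sharp threshold at $\delta\tau n$ samples, where $\tau$ is the optimization time. Below it, the final objective can tend to $-\infty$, even though the exact iterates accelerate without overshoot. Tuning cannot remove this cost. Every momentum schedule that has a nonvanishing exact gain and does not overshoot needs $\Omega(n/\log\log n)$ samples, and a linear warm-up attains this bound. Combining warm-up with a direct gradient term keeps a nonvanishing gain at the optimal budget $\Theta(n/\log n)$.

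## 1 Introduction

Wang et al. (2026) study natural policy gradient (NPG) on a KL-regularized softmax bandit, with learning rate $\eta=\tau/T$, $T$ updates and batch size $B$. They show that a fixed EMA coefficient $\beta$ has a vanishing benefit. In contrast, the choice $\beta=1-\eta/\rho$, with $\rho$ a constant in a no-overshoot range, beats NPG without momentum with probability tending to one. They therefore recommend coefficients far above $0.9$.

These results concern a fixed problem, so every correct response is eventually sampled many times. A language model has many correct responses that it will rarely sample. We ask how far the benefit extends toward this regime, and whether another form of momentum extends further.

We consider problems with at most $n^\delta$ correct responses, each of initial probability at least $1/n$. Correct responses of probability $O(1/n)$ then have vanishing total mass and barely affect the exact objective. Nevertheless, they determine the budget $BT$ at which sampled training becomes stable.

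| Method | Gain with exact gradients | Critical budget $BT$ |
|---|---|---|
| No momentum, or fixed $\beta$ | vanishing | $\Theta(n/\log n)$ |
| Bias-corrected EMA, $\beta=1-\eta/\rho$ | nonvanishing | $(1+o(1))\,\delta\tau n$ |
| Best accelerating schedule $(\beta_t)$ | nonvanishing | $\Theta(n/\log\log n)$ |
| Best accelerating average of past gradients | nonvanishing | $\Theta(n/\log n)$ |

**A sharp limit for bias-corrected EMA.** Above $\delta\tau n$ samples, the benefit found by Wang et al. holds uniformly over problems whose initial accuracy is bounded away from $0$ and $1$. Below this budget, we construct problems on which EMA loses to the momentum-free method by order $\log T$, with probability tending to one (Theorem 2). The cause is the logarithmic total weight that bias correction gives to early samples.

**A lower bound for all momentum schedules.** Warm-up removes this excess weight but leaves a second obstruction. A momentum buffer that accelerates must also react slowly, so a rare response can be drawn repeatedly before its importance weight falls. This gives a tight lower bound of order $n/\log\log n$ (Theorem 3).

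**An optimal remedy.** A warmed-up EMA mixed with the current gradient accelerates and is stable with $O(n/\log n)$ samples. No gradient average without overshoot has a smaller order (Theorem 1).

## 2 Related work

**Momentum in RLVR.** The closest work is Wang et al. (2026). We use their model, their scalar description of the exact path, and their device of switching off the noise at an exit time. Their Appendix C bounds the influence of an early sample by a harmonic sum. That term is harmless for a fixed problem, and we show that it causes a phase transition for growing problems.

**Instability of sampled NPG.** Chung et al. (2021) and Mei et al. (2021) show that unregularized on-policy NPG can commit to a suboptimal action with positive probability. They identify the feedback between sampling and importance weighting that also drives our examples. Their results concern a fixed bandit, an infinite horizon and no momentum. Restrictions on the learning rate also appear for exponential weights with delayed feedback (Thune et al., 2019).

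**Stability and design of momentum.** At small learning rates, SGD with and without momentum behave similarly in several settings (Yuan et al., 2016; Wang et al., 2024). In the sparse least-squares model of Everett and Paquette (2026), momentum never lowers the largest stable learning rate. In our on-policy model it lowers that rate by an unbounded factor.

The ingredients of our remedy are known. A direct gradient term appears in quasi-hyperbolic momentum (Ma and Yarats, 2019), and AdEMAMix combines a fast average with a warmed-up slow one (Pagliardini et al., 2025). Linearly increasing weights are used in iterate averaging (Lacoste-Julien et al., 2012). Our contribution is the set of matching bounds that separates these designs.

## 3 Preliminaries

### 3.1 Model and problem class

**Basic setup.** A problem consists of a finite response set, a full-support reference policy $p$, and a reward $r(y)\in\{0,1\}$. Let $\mathcal C=\{y:r(y)=1\}$. The objective is
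$$J(\pi)=\sum_y\pi(y)r(y)-\gamma\,\mathrm{KL}(\pi\Vert p).$$
Training starts at $p$. We fix $\gamma,\tau>0$, $B\ge1$ and $\delta\in(0,1)$, and define
$$\mathcal P_n=\Big\{\text{problems with }|\mathcal C|\le n^\delta\text{ and }\min_{y\in\mathcal C}p(y)\ge 1/n\Big\}.$$

**Asymptotics.** Limits are taken along sequences with $n\to\infty$ and $T\to\infty$, where $n$ need not be an integer. We write
$$L=\log n,\qquad \eta=\tau/T,\qquad \kappa=\frac{\eta n}{B}=\frac{\tau n}{BT}.$$
Constants $c,C>0$ do not depend on $n$, $T$ or the problem. "With high probability" means with probability tending to one.

### 3.2 Training dynamics

**Sampled NPG.** Write $\pi_t(y)=p(y)e^{X_t(y)}/Z_t$, where $Z_t$ normalizes and $X_0=0$. Step $t$ draws $B$ independent responses from $\pi_t$, of which $N_t(y)$ equal $y$. Up to a constant vector, which does not affect the policy, the sampled NPG direction is (Wang et al., 2026, Section 3.2)
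$$g_t=\hat r_t-\gamma X_t,\qquad \hat r_t(y)=\frac{r(y)N_t(y)}{B\pi_t(y)}.$$

**Averaging rules.** An *averaging rule* has deterministic weights $\omega(t,u)\ge0$, for $0\le u\le t<T$, with $\sum_{u\le t}\omega(t,u)=1$. It updates
$$X_{t+1}=X_t+\eta\sum_{u\le t}\omega(t,u)g_u. \tag{1}$$
The weights may depend on $n$, $T$ and the fixed parameters. NPG without momentum has $\omega(t,t)=1$.

A *momentum schedule* is an averaging rule that moves along a single buffer $d_t=\beta_td_{t-1}+(1-\beta_t)g_t$, with $\beta_0=0$ and arbitrary $\beta_t\in[0,1]$. Its weights are
$$\omega(t,u)=(1-\beta_u)\prod_{v=u+1}^t\beta_v. \tag{2}$$

We study three particular rules:
$$\omega_{\rm E}(t,u)\propto\beta^{t-u},\qquad \omega_{\rm W}(t,u)\propto(u+1)\beta^{t-u},\qquad \omega_{\rm D}(t,u)=\tfrac12\mathbf 1\{u=t\}+\tfrac12\omega_{\rm W}(t,u).$$
These are bias-corrected EMA, EMA with warm-up, and warm-up with a direct term. The first two are momentum schedules, with $1-\beta_t=\omega(t,t)$. Unless stated otherwise, their coefficient $\beta\in(0,1]$ satisfies
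$$\liminf\beta^T>0,\qquad\text{and either}\quad 1-\beta\ge4\gamma\eta\quad\text{or}\quad\gamma\tau<1. \tag{3}$$
This includes the recommended $\beta=1-\eta/\rho$ for every fixed $0<\rho\le1/(4\gamma)$.

## 4 Deterministic case: acceleration requires long memory

With $r$ in place of $\hat r_t$, the solution of (1) is $x_tr$, where
$$x_t=\frac{1-f_t}{\gamma},\qquad f_0=1,\qquad f_{t+1}=f_t-\gamma\eta\sum_{u\le t}\omega(t,u)f_u.$$
Let $J_t$ be the objective along this exact path.

A rule is *admissible* if there is a constant $f_*>0$ such that $f_t\ge f_*$ for all $t\le T$ and all large $n$. This is a no-overshoot condition. It holds for every averaging rule when $\gamma\tau<1$, because induction gives $1-\gamma\eta t\le f_t\le1$.

An admissible rule is *accelerating* if $\limsup f_T<e^{-\gamma\tau}$, the limiting residual without momentum. The derivative of the objective along $xr$ is $(1-\gamma x)P_x(1-P_x)$, where $P_x$ is the probability of a correct response. Thus $J_t\ge0$. Moreover, when $p(\mathcal C)$ is bounded away from $0$ and $1$, acceleration is equivalent to an exact gain bounded away from zero.

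Define the mean lag and the cumulative weights by
$$\ell_t=\sum_{u\le t}(t-u)\omega(t,u),\qquad w(t,u)=\sum_{v=u}^{t-1}\omega(v,u),\qquad W_u=w(T,u).$$
Note that $\sum_{u<t}w(t,u)=t$.

**Lemma 1 (Lag and cumulative weight).**

(a) *An admissible rule is accelerating if and only if $\liminf T^{-2}\sum_{t<T}\ell_t>0$.*

(b) *The rules $\omega_{\rm E},\omega_{\rm W},\omega_{\rm D}$ are admissible and accelerating.*

(c) *The rules $\omega_{\rm W}$ and $\omega_{\rm D}$ have $W_u\le4$. For $\omega_{\rm E}$ and $u<t\le T$,*
$$\beta^t\log\frac{t+1}{u+1}\le w(t,u)\le2+\log\frac t{u+1}. \tag{4}$$

The next lemma removes the KL feedback from the analysis at the price of a bounded factor. Set
$$A_u=\eta\hat r_u,\qquad V_t=\sum_{u<t}w(t,u)A_u.$$

**Lemma 2 (Pathwise comparison).** *For an admissible rule and any nonnegative inputs $A_u$, the following hold in every coordinate:*
$$f_tV_t\le X_t\le V_t,\qquad X_{t+1}-X_t\le V_{t+1}-V_t.$$
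*In particular, $X_t\ge0$ and $Z_t\ge1$.*

Both lemmas are proved in Appendix A.

## 5 Stochastic case: the sample cost of long memory

A rule is *stable* if, for every sequence of problems in $\mathcal P_n$,
$$\max_{t\le T}|J(\pi_t)-J_t|\to0\quad\text{in probability}.$$
It *collapses* if, for some sequence of problems in $\mathcal P_n$,
$$\min_{t\le T}J(\pi_t)\to-\infty\quad\text{in probability}.$$

One draw of a correct response $y$ at step $u$ adds to $A_u(y)$ the *jump*
$$\alpha_u(y)=\frac{\eta}{B\pi_u(y)}=\kappa_yZ_ue^{-X_u(y)},\qquad \kappa_y=\frac{\eta}{Bp(y)}\le\kappa. \tag{5}$$
A response of initial probability $1/n$ can dominate the policy once its logit exceeds $L$. The three thresholds correspond to three ways of reaching this level:

- one jump, with $\kappa\asymp L$;
- one jump of cumulative weight of order $L$, with $\kappa\asymp1$;
- order $L/\log L$ jumps in quick succession, with $\kappa\asymp\log L$.

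### 5.1 The optimal budget among averaging rules

**Theorem 1 (General averaging rules).**

(a) *Every admissible rule collapses if $BT\le\tau f_*n/(6\log n)$.*

(b) *Suppose an admissible rule satisfies $W_u\le\bar W$ and $\omega(t,t)\ge\nu$ for constants $\bar W,\nu>0$. There is a constant $C$ such that it is stable whenever $BT\ge Cn/\log n$.*

Part (b) covers NPG without momentum. It covers EMA with a fixed $\beta<1$, for which $\bar W=1/(1-\beta)$ and $\nu=1-\beta$. By Lemma 1 it also covers $\omega_{\rm D}$, which therefore accelerates at the optimal order of budget. The proof is in Appendices B and C.

### 5.2 A sharp threshold for bias-corrected EMA

**Theorem 2 (Bias-corrected EMA).** *Consider $\omega_{\rm E}$ under (3).*

(a) *If $\liminf BT/n>\delta\tau$, the rule is stable.*

(b) *If $\limsup BT/n<\delta\tau$, there are problems in $\mathcal P_n$ with $p(\mathcal C)\to1/2$ on which, with high probability,*
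$$J(\pi_T)\le-(1-\delta-o(1))\,\gamma\log T.$$
*On the same problems and with the same budget, the objective of NPG without momentum stays within $o(1)$ of its exact path with high probability.*

In case (a), both methods are stable and EMA accelerates. Hence EMA wins with probability tending to one whenever $p(\mathcal C)$ is bounded away from $0$ and $1$. In case (b), the exact gain is still bounded away from zero, but the probability that EMA wins tends to zero.

**Proof sketch.** Take about $n^\delta$ correct responses of probability $1/n$. One is first drawn near step $n^{1-\delta}$. By (4), its logit approaches $\kappa\delta L$ within $o(T)$ steps, so $Z_t$ diverges when $\kappa\delta>1$. The KL term could later undo this one logit. However, unless a very large jump has already occurred, $Z_t$ grows slowly enough that a new rare response is drawn while $Z_t$ is large. By (5), that draw makes a jump too large to undo by step $T$. Appendices B and D give the full proof.

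### 5.3 No momentum schedule closes the gap

**Theorem 3 (Arbitrary momentum schedules).**

(a) *For every accelerating momentum schedule, there is a constant $c>0$ such that it collapses whenever $BT\le cn/\log\log n$. Besides the fixed parameters, $c$ depends only on $f_*$ and on $e^{-\gamma\tau}-\limsup f_T$.*

(b) *There is a constant $C$ such that the accelerating schedule $\omega_{\rm W}$ is stable whenever $BT\ge Cn/\log\log n$.*

Part (a) assumes no monotonicity or smoothness of $(\beta_t)$.

**Proof sketch.** By Lemma 1(a) and the product form (2), there is a short interval whose samples have substantial eventual weight but almost no immediate effect. Either one draw in this interval already causes collapse, or the interval contains many useful steps. In the second case, some rare response is drawn order $L/\log L$ times, as in the classical maximum load of balls in bins (Raab and Steger, 1998). Its probability has no time to react, so every draw makes a jump of order $\kappa$. Appendices B and E give the full proof.

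## 6 Conclusion

With rare correct responses, the benefit of bias-corrected EMA holds down to a sharp budget and can reverse below it. The extra cost has two sources. Warm-up removes the excess weight of early samples, and a direct gradient term removes the delay in updating importance weights.

These bounds concern the tabular algorithm of Wang et al., with a fixed batch size and no clipping or baseline. They are not information-theoretic, and we have not tested them on language models. Theorem 2(b) concerns the final iterate, whereas Theorems 1(a) and 3(a) establish collapse at some step of the run.

## A Proofs of Lemmas 1 and 2

Throughout the appendices, $n$ and $T$ are sufficiently large.

*Proof of Lemma 1.*

**Lag and acceleration.** For an admissible rule, $f_t$ is decreasing and $\gamma\eta f_v\le f_v-f_{v+1}\le\gamma\eta$. Hence, for $u\le t$,
$$\gamma\eta(t-u)f_t\le f_u-f_t\le\gamma\eta(t-u).$$
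Substitution into the recurrence gives
$$(1-\gamma\eta)f_t-\gamma^2\eta^2\ell_t\le f_{t+1}\le(1-\gamma\eta-\gamma^2\eta^2\ell_t)f_t.$$
Iterating proves (a):
$$(1-\gamma\eta)^T-\gamma^2\eta^2\sum_{t<T}\ell_t\le f_T\le\exp\Big(-\gamma\tau-\gamma^2\eta^2\sum_{t<T}\ell_t\Big).$$
The left inequality follows the argument for EMA in Appendix F of Wang et al. (2026).

**The three rules.** Admissibility is automatic if $\gamma\tau<1$. Otherwise $1-\beta\ge4\gamma\eta$, and we put $s=1-2\gamma\eta>\beta$. For each rule, $\omega(t,t-j)/\beta^j$ is nonincreasing in $j$. The lag is therefore stochastically dominated by the geometric law $(1-\beta)\beta^j$. If $f_{v+1}\ge sf_v>0$ for all $v<t$, then
$$\sum_{u\le t}\omega(t,u)f_u\le f_t\sum_{j\ge0}(1-\beta)(\beta/s)^j\le\frac{1-\beta}{s-\beta}f_t\le2f_t.$$
Thus $f_{t+1}\ge sf_t$, and induction gives $f_t\ge s^T\to e^{-2\gamma\tau}$. This argument also proves admissibility for a fixed $\beta<1$.

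Each weight is at least $\beta^T$ times its value at $\beta=1$. At $\beta=1$ the three mean lags are $t/2$, $t/3$ and $t/6$. So (3) and part (a) prove (b).

**Cumulative weights.** Let $\sigma_v=\sum_{i=0}^v\beta^i$. We have $(v+1)\beta^v\le\sigma_v\le v+1$ and $1/\sigma_v=1-\beta+\beta^{v+1}/\sigma_v$. Therefore
$$\frac{\beta^v}{v+1}\le\omega_{\rm E}(v,u)\le\min\Big\{(1-\beta)\beta^{v-u}+\frac1{v+1},\ \frac{\beta^{-T}}{v+1}\Big\}. \tag{6}$$
Summing over $v$ proves (4). Chebyshev's sum inequality gives $\sum_{i\le v}(i+1)\beta^{v-i}\ge(v+2)\sigma_v/2$, so
$$\omega_{\rm W}(v,u)\le\frac{2(u+1)}{v+2}\,\omega_{\rm E}(v,u)\le2(1-\beta)\beta^{v-u}+\frac{2(u+1)}{(v+1)(v+2)}.$$
The sum over $v\ge u$ is at most $4$. The bound for $\omega_{\rm D}$ follows. ∎

*Proof of Lemma 2.* Equation (1) reads
$$X_{t+1}-X_t=V_{t+1}-V_t-\gamma\eta\sum_{u\le t}\omega(t,u)X_u. \tag{7}$$
We divide by a positive solution of the homogeneous equation, a standard step for delay equations (Győri and Ladas, 1991). With $\xi_t=X_t/f_t$,
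$$f_{t+1}(\xi_{t+1}-\xi_t)=V_{t+1}-V_t+\gamma\eta\sum_{u\le t}\omega(t,u)f_u(\xi_t-\xi_u).$$
Since $0<f_{t+1}\le1$, induction gives $\xi_{t+1}-\xi_t\ge V_{t+1}-V_t\ge0$. Hence $X_t\ge f_tV_t\ge0$. Both upper bounds now follow from (7). ∎

## B Proofs of the stability statements

**An exponential moment bound.** For correct $y$ and $v\ge0$, the conditional expectation of $e^{vA_u(y)}$ given the past is
$$\big(1+\pi_u(y)(e^{v\alpha_u(y)}-1)\big)^B\le\exp\big(\eta ve^{v\alpha_u(y)}\big).$$
Let $v_u,\bar\alpha_u\ge0$ be deterministic. Let $F_u$ be events, determined before step $u$, on which $\alpha_u(y)\le\bar\alpha_u$. Successive conditioning yields
$$\mathbb E\exp\Big(\sum_uv_u\mathbf 1_{F_u}A_u(y)\Big)\le\exp\Big(\eta\sum_uv_ue^{v_u\bar\alpha_u}\Big). \tag{8}$$

**The auxiliary process.** Fix $\varepsilon\in(0,1/2]$. Put $z_t=(1+\varepsilon)e^{\eta t}$ and $\zeta=\inf\{t:Z_t>z_t\}$. Let $\tilde A_u=A_u$ for $u<\zeta$ and $\tilde A_u=\eta r$ afterward. Define $\tilde V,\tilde X,\tilde Z$ from these inputs. They agree with $V,X,Z$ through time $\zeta$.

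Since $\tilde V_T\le\tau+\sum_uW_u\mathbf 1\{u<\zeta\}A_u$, equations (5) and (8) give, for $\lambda>0$,
$$\mathbb Ee^{\lambda\tilde V_T(y)}\le\exp\Big(\lambda\tau+\lambda\eta\sum_{u<T}W_ue^{\lambda\kappa_yz_uW_u}\Big). \tag{9}$$

**Lemma 3 (Stability criterion).** *Consider an admissible rule and a sequence of problems in $\mathcal P_n$, with $n^\delta/T\to0$ and $\sum_uW_u^2=O(T)$. Suppose that for some fixed $\varepsilon$, some constant $\lambda_0>1$ and some events $G$ of high probability,*
$$\sum_{y\in\mathcal C}p(y)\,\mathbb E\big[e^{\lambda_0\tilde V_T(y)}\mathbf 1_G\big]=O(1). \tag{10}$$
*Then $\max_{t\le T}|J(\pi_t)-J_t|\to0$ in probability.*

*Proof.* Let $\mu$ be the product of the law of the run and the restriction of $p$ to $\mathcal C$. For correct $y$, the variables $\tilde A_u(y)-\eta$ are martingale differences with conditional variance at most $\eta\kappa_yz_T$. Since $p(y)\kappa_y=\eta/B$, for every $t$,
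$$\int(\tilde V_t-\eta t)^2\,d\mu\le\frac{z_T\eta^2|\mathcal C|}{B}\sum_uW_u^2=O(n^\delta/T).$$

Let $\Delta=\max_t|\tilde V_t-\eta t|$. Both sequences are nondecreasing, so for $t_i=\lfloor iT/m\rfloor$,
$$\Delta\le\max_{0\le i\le m}|\tilde V_{t_i}-\eta t_i|+\tau/m+\eta.$$
Letting $n\to\infty$ and then $m\to\infty$ shows that $\Delta\to0$ in $\mu$-measure. Summing (7), subtracting its exact counterpart and applying the discrete Gronwall inequality gives
$$\max_t|\tilde X_t-x_t|\le e^{\gamma\tau}\Delta.$$

Let $h(x)$ be $e^x$ or $xe^x$. Since $0\le x_t\le\tau$, the variable $\max_t|h(\tilde X_t)-h(x_t)|\mathbf 1_G$ tends to zero in $\mu$-measure. By Lemma 2 it is at most $(h(\tilde V_T)+h(\tau))\mathbf 1_G$, which is uniformly integrable by (10). Its integral therefore tends to zero, and
$$\max_{t\le T}\Big|\sum_{y\in\mathcal C}p(y)h(\tilde X_t(y))-p(\mathcal C)h(x_t)\Big|\to0\quad\text{in probability}. \tag{11}$$

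Incorrect responses have logit zero. Hence $\tilde Z_t$ is uniformly close to $1-p(\mathcal C)+p(\mathcal C)e^{x_t}$, which is at most $e^{\eta t}$. If $\zeta\le T$, then $\tilde Z_\zeta=Z_\zeta>e^{\eta\zeta}+\varepsilon$. It follows that $\mathbb P(\zeta\le T)\to0$, so (11) also holds for $X$. The claim follows from $Z_t\ge1$ and
$$J(\pi_t)=\frac1{Z_t}\sum_{y\in\mathcal C}p(y)e^{X_t(y)}\big(1-\gamma X_t(y)\big)+\gamma\log Z_t.\qquad∎$$

In each application below, the budget gives $n^\delta/T\to0$. The bound $\sum_uW_u^2=O(T)$ follows from bounded weights or from (4). It remains to verify (10). We will use that, for $s>0$,
$$p\big(\{y\in\mathcal C:\kappa_y>s\}\big)\le\frac{n^\delta\eta}{Bs}=\frac{\kappa n^{\delta-1}}s. \tag{12}$$

*Proof of Theorem 3(b).* Take $\varepsilon=1/2$, $\lambda_0=2$, and let $G$ be the whole sample space. For any rule with $W_u\le\bar W$, equation (9) gives
$$\mathbb Ee^{2\tilde V_T(y)}\le\exp\big(2\tau+2\tau e^{2\bar Wz_T\kappa_y}\big).$$
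Responses with $\kappa_y\le1$ thus contribute $O(1)$ to (10). If $\kappa\le(\log L)/(4\bar Wz_T)$, then by (12) the others contribute at most $\kappa n^{\delta-1}e^{O(\sqrt L)}=o(1)$. Lemma 1 allows us to apply this to $\omega_{\rm W}$. ∎

*Proof of Theorem 1(b).* Keep the same choices and the same bound for $\kappa_y\le1$. For $\kappa_y>1$, let
$$S_u=\sum_{v<u}A_v(y),\qquad s=\frac{\log(\kappa_yz_T)}{f_*\nu}.$$
Since $w(u,v)\ge\omega(v,v)\ge\nu$ for $v<u$, Lemma 2 gives $X_u(y)\ge f_*\nu S_u$. Hence $\alpha_u(y)\le1$ on $F_u=\{u<\zeta,\ S_u\ge s\}$.

The steps with $u<\zeta$ and $S_u<s$ have total input at most $s+B\kappa_yz_T$. Therefore
$$\tilde V_T(y)\le\tau+\bar W(s+B\kappa_yz_T)+\sum_uW_u\mathbf 1_{F_u}A_u(y).$$
By (8), $\mathbb Ee^{2\tilde V_T(y)}\le e^{C_0\kappa_y}$ for a constant $C_0$. By (12), these responses contribute at most $\kappa n^{\delta-1}e^{C_0\kappa}$. This tends to zero when $\kappa\le(1-\delta)L/(2C_0)$. ∎

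*Proof of Theorem 2(a).* Choose a constant $\bar\kappa\in[1,1/\delta)$ with $\kappa\le\bar\kappa$. Choose $\varepsilon\le1/2$ with $(1+\varepsilon)^3\delta\bar\kappa<1$, and put $\lambda_0=1+\varepsilon$. By (4), $(e^{\eta u}-1)W_u$ is bounded, so
$$z_uW_u\le(1+\varepsilon)\log\frac T{u+1}+C.$$
Suppose $\lambda$ and $a<1$ are positive constants with $\lambda\kappa_y(1+\varepsilon)\le a$. Then (9) gives
$$\log\mathbb Ee^{\lambda\tilde V_T(y)}\le C+C\int_0^1\Big(2+\log\frac1s\Big)s^{-a}\,ds=O(1). \tag{13}$$
For $\kappa_y\le1/4$ we can take $\lambda=\lambda_0$. These responses contribute $O(1)$ to (10).

For every correct response we can take $\lambda=1/((1+\varepsilon)^2\bar\kappa)<\lambda_0$. With this value, let
$$G=\big\{e^{\lambda\tilde V_T(y)}\le Ln^\delta\text{ for all }y\in\mathcal C\big\}.$$
Markov's inequality and a union bound give $\mathbb P(G^c)=O(1/L)$. By (12) and (13), the responses with $\kappa_y>1/4$ contribute at most
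$$Cn^{\delta-1}(Ln^\delta)^{\lambda_0/\lambda-1}=n^{(1+\varepsilon)^3\delta\bar\kappa-1+o(1)}\to0.\qquad∎$$

## C Proof of Theorem 1(a)

**The hard problems.** Let $k=\lfloor n^\delta\rfloor-1$ and $1/n\le q\le1/(k+2)$. The problem $\mathcal H(q)\in\mathcal P_n$ has $k$ *rare* correct responses, each of reference probability $q$. The remaining mass is split equally between one correct response $y_+$ and one incorrect response.

We use four elementary facts.

- **(F1)** For every correct $y$, $\mathbb EV_t(y)=\eta t$.
- **(F2)** Every rare response has $\pi_u(y)\ge q/Z_u$. Until it is first drawn, it has $X_u(y)=0$ and $\pi_u(y)\le q$. It is therefore drawn in the first $t$ steps with probability at most $Btq$. If $tq\to0$, Markov's inequality shows that at least $k/2$ rare responses remain undrawn at time $t$, with high probability.
- **(F3)** For every nonempty set $F$, data processing gives $\mathrm{KL}(\pi\Vert p)\ge\pi(F)\log(1/p(F))-\log2$.
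- **(F4)** Suppose steps are selected using only the past, and at each selected step a success has conditional probability at least $\vartheta$. The probability of at least $m$ selected steps without any success is at most $e^{-m\vartheta}$. Indeed, the indicator of no success so far, multiplied by $e^{\vartheta\cdot\#\text{selected steps}}$, is a supermartingale.

Let $\mathcal S=\{\max_{t\le T}Z_t\le L\}$. On $\mathcal S$, Lemma 2 gives $qe^{f_*V_T(y)}\le L$, so
$$V_T(y)\le2L/f_*\quad\text{for every rare }y. \tag{14}$$

**Lemma 4 (A large normalizer forces collapse).** *For an admissible rule, there is a deterministic sequence $R_n\to\infty$ such that $\mathbb P\big(\mathcal S^c\cap\{\min_tJ(\pi_t)>-R_n\}\big)\to0$.*

*Proof.* By (F1), $\sum_yp(y)V_T(y)\le\sqrt{\log L}$ with high probability. Suppose this holds and $Z_t>L$. The set $F=\{y:X_t(y)\ge\frac12\log L\}$ has $\pi_t(F)\ge1-L^{-1/2}$. Since $X_t\le V_T$, it also has $p(F)\le2/\sqrt{\log L}$. Apply (F3) and $J\le1-\gamma\,\mathrm{KL}$. ∎

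**Lemma 5 (One heavily weighted draw).** *Let $C_1=3B/(\tau f_*)$ and $T=o(n)$. An admissible rule collapses if there are sets of steps $U$ and numbers $b\ge C_1L/n$ such that*
$$W_u\ge bT\quad\text{for all }u\in U,\qquad |U|\,b\ge L^{-4}.$$

*Proof.* Call a rare response *exposed* at $u\in U$ if $\pi_u(y)\le b/(C_1L)$. Drawing it gives
$$V_T(y)\ge\frac{\tau b}{B\pi_u(y)}\ge\frac{3L}{f_*},$$
which is impossible on $\mathcal S$ by (14). We choose the problem separately for each $n$, so each of the following cases can be treated along its own subsequence.

**Case 1: $b\le L^3/n$.** Take $q=1/n$. Undrawn rare responses are exposed. By (F2), with high probability at least $k/2$ responses are exposed at every $u\in U$.

**Case 2: $L^3/n<b\le L^3/(k+2)$.** Take $q=b/L^3$. By (F1) and Markov's inequality, with high probability at least $k/2$ rare responses have $V_T(y)\le\log L$. These satisfy $\pi_u(y)\le Lq=b/L^2$, so they are exposed at every $u\in U$.

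In both cases $q\ge b/L^3$. Select the steps $u\in U$ at which $Z_u\le L$ and at least $k/2$ responses are exposed. At such a step, an exposed response is drawn with conditional probability at least $kq/(2L)$. By (F4),
$$\mathbb P(\mathcal S)\le o(1)+e^{-|U|kq/(2L)}\le o(1)+e^{-k/(2L^8)}\to0.$$
Lemma 4 gives collapse.

**Case 3: $b>L^3/(k+2)$.** Take $q=1/(k+2)$, so that $p$ is uniform. Fix $u\in U$ and let $F=\{y:\pi_u(y)>Lq\}$. Then $p(F)\le1/L$, and rare responses outside $F$ are exposed.

If $\pi_u(F)>(\log L)^{-1/2}$, then (F3) gives $\mathrm{KL}(\pi_u\Vert p)\ge\sqrt{\log L}-\log2$. Otherwise, an exposed response is drawn with conditional probability at least $1-(\log L)^{-1/2}-2Lq$, and then $\mathcal S$ fails. Together with Lemma 4, this proves collapse. ∎

*Proof of Theorem 1(a).* The numbers $W_u/T$ sum to one. Those below $1/(2T)$ sum to at most $1/2$, and the others fall into $O(L)$ dyadic ranges. Hence, for some $b\ge1/(2T)$, the set $U=\{u:b\le W_u/T<2b\}$ satisfies $|U|b\ge c/L$. The assumed budget gives $T=o(n)$ and $1/(2T)\ge C_1L/n$. Lemma 5 applies. ∎

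## D Proof of Theorem 2(b)

*Proof.* Choose a constant $\kappa_0$ with $1/\delta<\kappa_0<\liminf\kappa$, and replace $n$ by the smaller number $\kappa_0BT/\tau$. This only shrinks $\mathcal P_n$. We may therefore assume that $\kappa>1/\delta$ is constant and $T\asymp n$.

We use $\mathcal H(1/n)$, for which $p(\mathcal C)\to1/2$. The statement about NPG without momentum follows from Theorem 1(b).

Fix $\varepsilon>0$ with $\kappa(\delta-\varepsilon)>1$, and set
$$t_-=\lceil n^{1-\delta}/L\rceil,\qquad t_0=\lceil Ln^{1-\delta}\rceil,\qquad t_1=\lceil n^{1-\varepsilon}\rceil.$$
By (F1) and (F2), the following event $G$ has high probability:

- no rare response is drawn before $t_-$;
- at least $k/2$ rare responses are undrawn at $t_1$;
- $V_{t_1}(y_+)\le1$ and $V_T(y_+)\le\sqrt L$.

Let $\mathcal E$ be the event that $G$ holds and $V_T(y)\le2L/f_*$ for every rare $y$. We will show that $\mathbb P(\mathcal E)\to0$.

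By (3) and (4), $W_u\ge cL$ for $u<t_1$. Thus there is a constant $C_2$ such that, on $\mathcal E$,
$$\sum_{u<t_1}A_u(y)\le C_2\quad\text{for every }y. \tag{15}$$
Fix a constant $M>\max\{4,C_2/\kappa\}$.

**The normalizer starts small.** On $\mathcal E$, equations (4) and (15) bound every rare logit up to time $t_0$ by $C_2(2+\log(t_0/t_-))=O(\log L)$. Hence
$$Z_t\le e+n^{\delta-1}L^{O(1)}<M\qquad\text{for }t\le t_0.$$

**The normalizer becomes large.** At a step with $Z_u\le M$, a rare response is drawn with conditional probability at least $k/(Mn)$. Since $t_0k/n\to\infty$, (F4) shows that on $\mathcal E$, outside an event of probability $o(1)$, some rare $y$ is drawn before $t_0$. Its first jump is at least $\kappa$. Lemma 2 and (4) give
$$X_{t_1}(y)\ge f_{t_1}\kappa\beta^{t_1}\log(t_1/t_0)=\big(\kappa(\delta-\varepsilon)-o(1)\big)L.$$
Here we used $f_{t_1}\ge1-\gamma\eta t_1\to1$ and $\beta^{t_1}=(\beta^T)^{t_1/T}\to1$. Consequently $Z_{t_1}\ge e^{X_{t_1}(y)}/n>eM$.

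**The crossing produces a larger jump.** On $\mathcal E$, Lemma 2, (6) and (15) give $X_{t+1}(y)-X_t(y)\le C_3/(t+1)$ for every $y$ and $t<t_1$, with a constant $C_3$. Therefore
$$\log Z_{t+1}-\log Z_t\le C_3/t_0\qquad\text{for }t_0\le t<t_1.$$
To pass from $Z_{t_0}<M$ to $Z_{t_1}>eM$, the process must spend at least $t_0/C_3-1$ steps with $M<Z_u\le eM$.

Select the steps $u<t_1$ at which $M<Z_u\le eM$ and at least $k/2$ rare responses are undrawn. At each of them, an undrawn rare response is drawn with conditional probability at least $k/(2eMn)$. Its jump would be $\kappa Z_u>C_2$, contradicting (15). By (F4),
$$\mathbb P(\mathcal E)\le o(1)+\exp\Big(-\Big(\frac{t_0}{C_3}-1\Big)\frac{k}{2eMn}\Big)\to0.$$

**The final objective.** With high probability, $G$ holds and some rare response has $V_T(y)>2L/f_*$. Then $X_T(y)>2L$ and $Z_T\ge n$. The two responses that are not rare have total probability at most $e^{\sqrt L}/n$ under $\pi_T$. The rare responses have reference mass at most $n^{\delta-1}$, so (F3) gives
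$$\mathrm{KL}(\pi_T\Vert p)\ge(1-\delta-o(1))L.$$
Since $L=\log T+O(1)$ and the reward is at most one, the theorem follows. ∎

## E Proof of Theorem 3(a)

*Proof.* We assume $\kappa\ge C_4\log L$ for a large constant $C_4$, which is the stated budget condition. In particular, $T=o(n)$.

**An interval with delayed feedback.** By Lemma 1(a), there are a constant $a>0$ and a step $t_2<T$ with $\ell_{t_2}\ge2aT$. The proof of that lemma shows that $a$ depends only on $\gamma\tau$ and $e^{-\gamma\tau}-\limsup f_T$. Put
$$b_u=\omega(t_2,u),\qquad D_t=\sum_{u\le t}b_u,\qquad t_1=\lfloor t_2-aT\rfloor.$$
All lags are at most $T$, so $\ell_{t_2}\le aT+TD_{t_1}$. Hence $D_{t_1}\ge a$. Let $t_0$ be the first step with $D_{t_0}\ge a/2$. Then $\sum_{u=t_0}^{t_1}b_u\ge a/2$.

By (2), $D_t=\prod_{v=t+1}^{t_2}\beta_v$ and $b_u=\omega(t,u)D_t$ for $u\le t\le t_2$. Thus $b_u\le\omega(t,u)\le2b_u/a$ whenever $t_0\le u\le t\le t_2$. For $t_0\le u\le t_1$, it follows that
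$$W_u\ge aTb_u,\qquad w(t,u)\le\frac2a(t-u)b_u\quad\text{for }u<t\le t_2. \tag{16}$$

Discard the steps in $[t_0,t_1]$ with $b_u<a/(4T)$, which loses mass at most $a/4$. Divide $[t_0,t_1]$ into $O(L^2)$ intervals of diameter at most $T/L^2$. Divide the remaining values $b_u$ into $O(L)$ dyadic ranges. By the pigeonhole principle, there are one such interval $I$, a set $U\subseteq I$ and a number $b$ with
$$b_u\ge b\ge\frac a{4T}\quad\text{for }u\in U,\qquad |U|\,b\ge\frac c{L^3}. \tag{17}$$

If $ab\ge L^2/n$, Lemma 5 applies with $ab$ in place of $b$. We may therefore assume $ab<L^2/n$, which gives $|U|\ge n/L^6$. We use the problem $\mathcal H(1/n)$.

**Repeated draws keep their importance weight.** Let $\mathcal R$ be the set of rare responses not drawn before $I$. By (F2), $|\mathcal R|\ge k/2$ with high probability. On $\mathcal S$, for $y\in\mathcal R$ and $t\in I$, Lemma 2, (16) and (14) give
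$$X_t(y)\le\frac{2T}{aL^2}\sum_{u\in I}b_uA_u(y)\le\frac{2V_T(y)}{a^2L^2}\le\frac4{a^2f_*L}\le1.$$
By (5), every draw of $y$ during $I$ makes a jump of at least $\kappa/e$.

Set $j=\lfloor\delta L/(18\log L)\rfloor$. If $y$ were drawn at $j$ steps of $U$, then (16) and (17) would give
$$V_T(y)\ge\frac{ja^2\kappa}{4e}>\frac{2L}{f_*}$$
once $C_4$ is large enough. This contradicts (14). So on $\mathcal S$, no response of $\mathcal R$ is drawn at $j$ steps of $U$.

**Some response is drawn that often.** Give the steps of $U$ independent marks. A mark equals each rare response with probability $1/(nL)$ and is blank otherwise.

When $Z_u\le L$, every rare response has $\pi_u(y)\ge1/(nL)$. We can then generate the first draw of step $u$ by using the mark if it is not blank, and by sampling from the normalized remaining mass if it is. When $Z_u>L$, we ignore the mark. This preserves the law of the run. The marks are independent of $\mathcal R$, and on $\mathcal S$ every nonblank mark is an actual draw.

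Split $U$ into $j$ groups, each with at least $n/L^7$ steps. A given rare response appears among the marks of a given group with probability at least $1-e^{-L^{-8}}\ge L^{-9}$. It therefore receives at least $j$ marks with probability at least
$$L^{-9j}\ge n^{-\delta/2}.$$

For multinomial counts $(M_i)$ and any index set $F$, the inequality of Mallows (1968) gives
$$\mathbb P(M_i<j\text{ for all }i\in F)\le\prod_{i\in F}\mathbb P(M_i<j).$$
Applying it to the mark counts, conditionally on $\mathcal R$, we obtain
$$\mathbb P(\mathcal S)\le o(1)+\big(1-n^{-\delta/2}\big)^{k/2}\to0.$$
Lemma 4 completes the proof. ∎
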